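# SHORT PROOFS FOR CONTROL IMPROVEMENT AND FOR THE CRRA CHARACTERIZATION IN A MARKET WITH UPWARD JUMPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We reprove the two principal theorems of Bäuerle and Rieder (2012). One says that, in a jump-diffusion market with upward jumps and sufficiently large excess return, a constant positive fraction of wealth in the stock is optimal for a $C^2$ utility only if relative risk aversion is constant. We obtain this by comparing the supremum and the infimum of the risk aversion in a first order condition. No fixed point theorem and no smoothness of the value function are needed. A second short argument allows any positive excess return. The other theorem is Howard's improvement theorem for jump-diffusions. We read it off from a single Itô expansion, under continuity and integrability conditions which the original proof uses tacitly and which cannot be omitted.

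AMS 2020 Classification: 93E20, 60J76, 91G10

## 1. INTRODUCTION

The method of Howard (1960) replaces a decision rule by one which is greedy for its value function. Bäuerle and Rieder (2012), cited below as BR with the numbering and statements of their preprint, carry this method over to jump-diffusions. Their Theorem 3.1 states that the greedy control is better than the given one unless the latter is optimal. Their Theorem 4.3 characterizes the utilities with constant relative risk aversion (CRRA) by the optimality of a constant positive investment fraction. For related inverse problems without jumps see He and Huang (1994) and Cox, Hobson and Obłój (2012).

Our main contribution is a simpler proof of the characterization, with no additional hypothesis. The only earlier proof with jumps that we know is that of BR. It applies the improvement theorem to a value function which has to be smooth, and proves uniqueness for an integro-differential equation by Banach's fixed point theorem. It then matches every fraction with an exponent and solves for time-dependent coefficients, separately for powers and for the logarithm. We use none of these steps. Optimality just before the horizon gives an equation for the risk aversion itself, and one elementary inequality shows that its solution is constant.

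For the improvement theorem the gain is smaller: we condense the known argument and claim no new idea. The ingredients are the martingale argument of BR, which also appears in Jacka and Mijatović (2015), Lemma 5, and the performance difference identity. For the latter see Kakade and Langford (2002) in discrete time, Zhao, Tang and Yao (2023) for diffusions and Guo et al. (2026), Theorem 3.4, for jump-diffusions. Read literally, Theorem 3.1 of BR needs three corrections. Strict improvement requires $t<T$, the generator term must have some continuity, and the competing controls need an integrability condition. We prove the theorem with these tacit hypotheses written out.

Section 2 fixes the model and Section 3 treats the improvement theorem. Section 4, which can be read independently, contains the characterization. The Appendix shows that the corrections are needed.

## 2. THE MODEL

We work on a filtered probability space satisfying the usual conditions. It carries a multidimensional Brownian motion $W$ and independent Poisson random measures $N_1,\dots,N_l$, with Lévy measures $\nu_j$ and compensated versions $\tilde N_j$. Let $E:=[0,T]\times\mathbb R^n$. A control $\alpha$ is an adapted càdlàg process with values in $D\subset\mathbb R^d$. Its state process solves

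$$dX_s=\mu(s,X_s,\alpha_s)\,ds+\sigma(s,X_s,\alpha_s)\,dW_s+\sum_{j=1}^l\int\gamma^{(j)}(s,X_{s-},\alpha_{s-},z)\,\tilde N_j(ds,dz),\tag{2.1}$$

where the coefficients are continuous in time and state. Let $A(t,x)$ be the set of controls for which (2.1) has a unique strong solution with $X_t=x$. Given continuous rewards $g$ and $h$, we maximize

$$J^\alpha(t,x):=\mathbb E_{t,x}\Big[\int_t^T g(s,X_s,\alpha_s)\,ds+h(X_T)\Big].$$

We assume that this expectation is finite with $|g|,|h|$ in place of $g,h$. As in BR, a feedback control is a function $\pi:E\to D$ such that $\pi_s=\pi(s,X_s)$ is admissible from every starting point and the state process is Markov.

For $v\in C^{1,2}(E)$ the generator is

$$\mathcal Av(t,x,u):=v_t+\mu\cdot\nabla v+\tfrac12\operatorname{tr}(\sigma\sigma^T\nabla^2v)+\sum_j\int\big(v(t,x+\gamma^{(j)})-v-\gamma^{(j)}\cdot\nabla v\big)\,\nu_j(dz).$$

Whenever we write $\mathcal Av$, the jump integrals are understood to converge absolutely, also after integration in time along the state process, so that Itô's formula applies. Its local martingale term is a martingale if

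$$\mathbb E_{t,x}\int_t^T\Big(|\sigma^T\nabla v(s,X_s)|^2+\sum_j\int|v(s,X_s+\gamma^{(j)})-v(s,X_s)|^2\,\nu_j(dz)\Big)ds<\infty,\tag{2.2}$$

with the coefficients evaluated along $(s,X_s,\alpha_s)$. This is a part of condition (2.3) of BR.

## 3. IMPROVEMENT OF CONTROLS

**Improvement step:**

- (a) Take a feedback control $\pi$ with $v:=J^\pi\in C^{1,2}(E)$ and put $q:=g+\mathcal Av$.
- (b) Take a feedback control $\hat\pi$ such that $\hat\pi(t,x)$ maximizes $q(t,x,\cdot)$ over $D$ for all $(t,x)\in E$.

No rule for breaking ties is required. We use the following condition, which holds in particular when $q$ is jointly continuous.

**(C)** The function $q(\cdot,\cdot,u)$ is continuous for each $u$. Along the state process of $\pi$ started at any $(t,x)$ with $t<T$, we have $q(s,X_s,\pi_s)\to q(t,x,\pi(t,x))$ a.s. as $s\downarrow t$.

**Theorem 3.1.** *Assume (C) and let $\hat\pi$ satisfy (2.2). Put $I:=\{(t,x)\in E: q(t,x,\hat\pi(t,x))>0\}$.*

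- a) *We have $J^{\hat\pi}\ge J^\pi$ on $E$, with strict inequality at every $(t,x)\in I$ with $t<T$.*
- b) *If $I=\emptyset$, then $J^\alpha(t,x)\le J^\pi(t,x)=J^{\hat\pi}(t,x)$ for every $\alpha\in A(t,x)$ whose local martingale $M$ in (3.1) below is a supermartingale. In particular, $\hat\pi$ is then optimal if all admissible controls satisfy (2.2), or if $g$ and $h$ are bounded below.*

*Proof.* All values equal $h$ at time $T$, so let $t<T$. For $\alpha\in A(t,x)$, Itô's formula gives

$$Y_s:=\int_t^s g(\rho,X_\rho,\alpha_\rho)\,d\rho+v(s,X_s)=v(t,x)+\int_t^s q(\rho,X_\rho,\alpha_\rho)\,d\rho+M_s,\tag{3.1}$$

where $M$ is a local martingale with $M_t=0$. Note that $\mathbb E\,Y_T=J^\alpha(t,x)$.

For $\alpha=\pi$ the Markov property says that $Y_s=\mathbb E[Y_T\mid\mathcal F_s]$. The integral of $q$ is then a continuous local martingale of finite variation, hence zero. Its right derivative at $t$ is $q(t,x,\pi(t,x))$, so $\max_u q(t,x,u)\ge0$.

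For $\alpha=\hat\pi$ the integrand on the right of (3.1) is therefore nonnegative, and $\mathbb EM_T=0$. If $(t,x)\in I$ and $u:=\hat\pi(t,x)$, the integrand is at least $q(\rho,X_\rho,u)$, which tends to $q(t,x,u)>0$ as $\rho\downarrow t$. Taking expectations at $s=T$ gives a).

If $I=\emptyset$, then $q\le0$, so $Y\le v(t,x)+M$ for every $\alpha$. Taking expectations gives b). If $g$ and $h$ are bounded below, so are $Y$ and $M$, and $M$ is a supermartingale by Fatou's lemma. $\square$

**Remark 3.2.** The proof of b) in BR rests on the assertion that $Y$ is a supermartingale. Whenever this is true, $M$ dominates the martingale $\mathbb E[Y_T\mid\mathcal F_s]-v(t,x)$ and is thus a supermartingale too. So b) covers every control to which their argument applies.

## 4. APPLICATIONS

Consider a bond with interest rate $r\ge0$ and a stock with drift $\mu$, volatility $\sigma>0$ and upward jumps. More precisely, the Lévy measure $\nu$ is concentrated on $(0,\infty)$ and

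$$m:=\int z\,\nu(dz)<\infty .$$

The case $\nu=0$ is included. A strategy is an adapted càdlàg process $\alpha\ge0$, the fraction of wealth held in the stock. The wealth is the positive solution of

$$dX^\alpha_s=X^\alpha_{s-}\Big((r+\alpha_s(\mu-r))\,ds+\alpha_s\sigma\,dW_s+\alpha_{s-}\int z\,\tilde N(ds,dz)\Big).$$

Let $U\in C^2(0,\infty)$ be strictly increasing and strictly concave, so that $U'>0$. A strategy is optimal if it maximizes $\mathbb E_{t,x}U(X_T^\alpha)$ for all $t\in[0,T]$ and $x>0$. An undefined expectation counts as $-\infty$. The utility is CRRA if its relative risk aversion

$$R(x):=-\frac{xU''(x)}{U'(x)}$$

is constant. The next statement is Theorem 4.3 of BR.

**Theorem 4.1.** *In this market suppose that $2m<\mu-r$. Then some constant fraction $\pi>0$ is optimal if and only if $U$ is CRRA.*

*Proof of necessity.* Let the constant $\pi>0$ be optimal.

*Step 1: The first order condition.* For a constant fraction $u\ge0$, the generator applied to $U$ is

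$$G(x,u):=\big(r+u(\mu-r-m)\big)xU'(x)+\tfrac12\sigma^2u^2x^2U''(x)+\int\big(U(x+uxz)-U(x)\big)\,\nu(dz).$$

The integrand lies between $0$ and $uxU'(x)z$, and its $u$-derivative lies between $0$ and $xU'(x)z$. Hence $G$ is continuous and may be differentiated in $u$ under the integral.

Fix $x$. By time homogeneity we may start at time $0$ with any horizon $\delta\le T$. Let $\tau_u>0$ be the exit time of $X^u$ from $(x/2,2x)$ and put $\xi_u:=X^u_{\delta\wedge\tau_u}$. Up to $\tau_u$, the Brownian integrand in Itô's formula for $U(X^u)$ is bounded and the jump integrand is bounded by a multiple of $z$. Thus, by bounded convergence as $\delta\downarrow0$,

$$\mathbb E\,U(\xi_u)=U(x)+\mathbb E\int_0^{\delta\wedge\tau_u}G(X^u_s,u)\,ds=U(x)+\delta\,G(x,u)+o(\delta).\tag{4.1}$$

Holding the fraction $u$ until $\tau_u$ and only the bond afterwards yields terminal wealth at least $\xi_u$. Optimality and concavity give

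$$\mathbb E\,U(\xi_u)\le\mathbb E\,U(X^\pi_\delta)\le\mathbb E\,U(\xi_\pi)+\mathbb E\big[U'(\xi_\pi)(X^\pi_\delta-\xi_\pi)\big].$$

There are no downward jumps, so $\xi_\pi\ge x/2$. Also $e^{-cs}X^\pi_s$ is a martingale for $c:=r+\pi(\mu-r)>0$. By optional stopping and dominated convergence, the last expectation is at most

$$U'(x/2)\,(e^{c\delta}-1)\,\mathbb E\big[X^\pi_{T\wedge\tau_\pi}1_{\{\tau_\pi<\delta\}}\big]=o(\delta).$$

Now (4.1) shows that $G(x,u)\le G(x,\pi)$ for all $u\ge0$. Hence $\partial_uG(x,\pi)=0$. After division by $xU'(x)$ this reads

$$\sigma^2\pi R(x)=\mu-r-m+\int z\,\frac{U'(x(1+\pi z))}{U'(x)}\,\nu(dz),\qquad x>0.\tag{4.2}$$

*Step 2: Supremum and infimum agree.* The ratio in (4.2) lies in $(0,1]$. So $a:=\inf R$ and $b:=\sup R$ are finite, and

$$\sigma^2\pi b\ge\sigma^2\pi a\ge\mu-r-m>m.$$

The ratio equals $\exp\big(-\int_x^{x(1+\pi z)}R(w)\,dw/w\big)$ and therefore lies between $y^b$ and $y^a$, where $y:=(1+\pi z)^{-1}$. By the inequality of arithmetic and geometric means,

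$$y^a\le\frac ab\,y^b+1-\frac ab\le y^b+\frac{b-a}{b}.$$

Comparing the oscillations in $x$ of the two sides of (4.2), we get

$$\sigma^2\pi\,(b-a)\le m\,\frac{b-a}{b}.$$

Since $\sigma^2\pi b>m$, this forces $a=b$. $\square$

Sufficiency is classical, and BR quote it from Øksendal and Sulem (2005). For completeness we include the usual marginal utility argument, cf. Kallsen (2000).

*Proof of sufficiency.* We may assume $U'(x)=x^{-p}$ with $p>0$. The continuous function

$$\varphi(u):=\mu-r-m-\sigma^2pu+\int z(1+uz)^{-p}\,\nu(dz)$$

has $\varphi(0)=\mu-r>0$ and tends to $-\infty$. So it has a zero $\pi>0$. The process $Z:=U'(X^\pi)$ satisfies, for some constant $k$,

$$dZ_s=Z_{s-}\Big(k\,ds-p\pi\sigma\,dW_s+\int\big((1+\pi z)^{-p}-1\big)\tilde N(ds,dz)\Big).$$

By the product rule, $ZX^\alpha$ has relative drift $k+r+\alpha_s\varphi(\pi)=k+r$. Thus $e^{-(k+r)s}Z_sX^\alpha_s$ is a positive local martingale, hence a supermartingale. For $\alpha=\pi$ it is a multiple of the stochastic exponential of a Lévy martingale, and such an exponential is a martingale (Cont and Tankov (2004), Proposition 8.23). Therefore $\mathbb E[Z_T(X_T^\alpha-X_T^\pi)]\le0$. It remains to take expectations in

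$$U(X_T^\alpha)\le U(X_T^\pi)+Z_T(X_T^\alpha-X_T^\pi),$$

where $U(X_T^\pi)$ is integrable because $m<\infty$ and the jumps are upward. $\square$

Only Step 2 used more than $\mu>r$. The stronger assumption can be removed with Bernstein's theorem: a smooth function $F$ on $(0,\infty)$ with $(-1)^nF^{(n)}\ge0$ for all $n\ge0$ is the Laplace transform of a positive measure on $[0,\infty)$ (Feller (1971), Section XIII.4).

**Theorem 4.2.** *In the same market, Theorem 4.1 holds with $\mu>r$ in place of $2m<\mu-r$.*

*Proof.* We have to deduce from (4.2) that $R$ is constant. With $f(y):=U'(e^y)$ and $\kappa:=m/(\sigma^2\pi)$, equation (4.2) becomes

$$\kappa f-f'=Lf,\qquad Lf(y):=\frac1{\sigma^2\pi}\Big((\mu-r)f(y)+\int z\,f\big(y+\log(1+\pi z)\big)\,\nu(dz)\Big).$$

The operator $L$ is positive. It preserves the class of continuous functions which are bounded on every half-line $[y,\infty)$, and it commutes with differentiation when the function and its derivative are in this class. Since $f$ is in the class, induction shows that $f$ is smooth, that all its derivatives are in the class, and that

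$$(\kappa-d/dy)^nf=L^nf\ge0.$$

Thus $F(y):=e^{-\kappa y}f(y)$ satisfies $(-1)^nF^{(n)}\ge0$ on $\mathbb R$. Bernstein's theorem for the translates of $F$ and Hölder's inequality show that $\log F$ is convex. So is $\log f$.

Consequently $R(e^y)=-(\log f)'(y)$ is nonincreasing in $y$, while $f(y+w)/f(y)$ is nondecreasing in $y$ for each $w\ge0$. The left side of (4.2) is therefore nonincreasing in $x$ and the right side is nondecreasing. Both are constant. $\square$

**Remark 4.3.** Passing to an equation for the logarithmic derivative, as in (4.2), is a familiar device for differential equations with deviating argument, see Győri and Ladas (1991). That positive solutions of one-sided convolution equations are essentially exponential is the theorem of Lau and Rao (1982), in the line of Choquet and Deny. The proofs above use neither source.

## 5. APPENDIX

Strict improvement at $t=T$ is impossible, since all controls have the value $h$ there. The following examples satisfy the hypotheses printed in Theorem 3.1 of BR and explain the other two corrections. In both, $n=1$ and $g=0$.

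**Example 5.1** (Part b) needs a condition on the competitors). Let $D=\{0,1\}$, $dX_s=\alpha_sX_s^2\,dW_s$ and $h(x)=-x$. Under every admissible control $X$ keeps its sign. So $|X|$ is a nonnegative local martingale and $\mathbb E_{t,x}|h(X_T)|\le|x|$.

For $\pi\equiv0$ we have $J^\pi(t,x)=-x$ and $q\equiv0$. Hence $I=\emptyset$, (C) holds, and $\hat\pi=\pi$ satisfies (2.2). For $\alpha\equiv1$ and $x>0$, however, $X$ is the reciprocal of a three-dimensional Bessel process, the strict local martingale of Johnson and Helms (1963). With $\Phi$ the standard normal distribution function,

$$\mathbb E_{t,x}X_T=x\Big(2\Phi\Big(\frac1{x\sqrt{T-t}}\Big)-1\Big)<x,\qquad t<T.$$

Thus $J^\alpha(t,x)>J^{\hat\pi}(t,x)$.

**Example 5.2** (Continuous coefficients do not replace (C)). Let $D$ consist of one point, and let $\mu=\sigma=0$ and $h(x)=-x^2$. Take $\nu(dz)=z^{-2}dz$ on $(0,\infty)$ and

$$\gamma(t,z)=\sqrt t\,e^{-t/(2z)},$$

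which is continuous in $t$. Then $\int\gamma^2d\nu=1_{\{t>0\}}$ and $\int\gamma^4d\nu=t/2$. It follows that $J^\pi(t,x)=-x^2-(T-t)$, that (2.2) holds, and that $q=1_{\{t=0\}}$. Hence $I=\{0\}\times\mathbb R$. But there is only one control, so no strict improvement is possible.
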